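\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\Po}{P_{\mathrm{e}}^{\mathrm{ortho}}}
\newcommand{\Pg}{P_{\mathrm{e}}^{\mathrm{gauss}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmid}{\mathbf{m}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sparse superposition codes at finite size: comparing rotationally invariant coding matrices under maximum-likelihood decoding}
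\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral criterion of Hou, Liu, Fu and Barbier \cite{hou} predicts which rotationally invariant coding matrices make sparse superposition codes capacity-achieving. It is asymptotic, and both Gaussian and row-orthogonal matrices satisfy it. We ask how the spectrum affects the exact, ensemble-averaged block error probability of maximum-likelihood decoding at finite size. For any finite set of at least two equiprobable messages in $\R^N$, any block length $M\le N$ and any signal-to-noise ratio, we prove that the Haar row-orthogonal ensemble is strictly better than the Gaussian one of equal power. It is also strictly better than every non-flat spectrum of equal power in which no eigenvalue gap exceeds both adjacent gaps. Both comparisons come with the best possible constant. Finally, it is at least as good as an arbitrary unit-mean spectrum of width $\Delta$ once its signal-to-noise ratio is multiplied by $1+\Delta/(2M)$. Whether this last factor can be removed is left open.
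\end{abstract}

\section{Introduction and setting}

Sparse superposition (SS) codes \cite{barron} communicate over the additive white Gaussian noise channel by multiplying a sparse message by a random matrix, classically one with i.i.d.\ Gaussian entries. Hou, Liu, Fu and Barbier \cite{hou} replaced it by a rotationally invariant matrix. Their replica analysis predicts that capacity is achieved exactly when the non-zero spectrum becomes flat, as the number of sections and then their size go to infinity. The Gaussian and row-orthogonal ensembles tie in this limit, and they suggested that the latter is information-theoretically the best one at finite section size. We study a stronger version of this suggestion, in which no limit is taken: \emph{does a flat spectrum minimize the actual probability of a decoding error?} For equiprobable messages and maximum-likelihood (ML) decoding, we show that it beats the Gaussian ensemble and an explicit class of ``regular'' spectra. For all other spectra we prove its optimality only up to a small loss, which for bounded spectra is a factor $1+O(1/M)$ in the signal-to-noise ratio (SNR).

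Our results are rigorous and non-asymptotic. Earlier work on these ensembles concerns large systems: message-passing decoders for SS codes \cite{xu,liu}, regularized least squares \cite{vehkapera,thrampoulidis}, and the effect of the spectrum on expectation propagation \cite{ma}. For the mutual information, optimality of the flat spectrum follows from symmetry and concavity in the squared singular values \cite{payaro}. This argument is not available for the error probability. Loyka, Kostina and Gagnon \cite{loyka1,loyka2} showed that the ML error is convex in the SNR in dimensions one and two, so that fading cannot help there, and also in higher dimensions at high SNR, but not in general. We know of no earlier comparison between these ensembles for the exact ML error in all dimensions and at all SNRs. In place of convexity we use two second-order differential inequalities, which hold for every codebook after smoothing, and integrate them across the gaps of the spectrum.

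The setting is that of \cite{hou}. A message $\bx\in\R^N$, $N=LB$, consists of $L$ sections, each equal to a standard basis vector of $\R^B$. It is drawn uniformly from the set $\cX$ of all such vectors. We never use this structure: from now on $\cX\subset\R^N$ is \emph{any} finite set of $K\ge2$ equiprobable messages, which also covers power allocation and outer codes. The receiver knows the coding matrix $\bA\in\R^{M\times N}$, $M\le N$, and observes $\bA\bx$ in i.i.d.\ Gaussian noise of variance $1/\snr$. Let $\bO_M$ consist of the first $M$ rows of a Haar orthogonal matrix of size $N$. The \emph{ensemble with spectrum} $\lambda=(\lambda_1\ge\dots\ge\lambda_M\ge0)$ is
\begin{equation*}
\bA=\sqrt{B}\,\diag(\lambda)^{1/2}\,\bO_M .
\end{equation*}
We omit the left singular vectors, since the receiver can undo them. For SS codes $\E\|\bA\bx\|^2/M$ equals $\bar\lambda:=M^{-1}\sum_k\lambda_k$, so the power constraint is $\bar\lambda=1$.

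\section{The maximum-likelihood decoder}

The ML decoder outputs a nearest codeword. Let $\phi$ be the standard Gaussian density on $\R^n$ and $\bZ\sim\phi$. A family $T=(\bt_a)_{a\le K}$ of equiprobable points of $\R^n$, observed in unit-variance noise, is decoded correctly with probability
\begin{align}
\cP(T)&=\frac1K\int\max_a\phi(\by-\bt_a)\,d\by\nonumber\\
&=\frac1K\,\E\exp\max_a\Big(\bZ\cdot\bt_a-\frac12\|\bt_a\|^2\Big).\label{eq:P}
\end{align}
So $\cP(T)$ is bounded and continuous, and depends only on the Gram matrix of $T$. The ensemble-averaged block error probability is
\begin{equation*}
\Pe(\lambda,\snr):=1-\E\,\cP(\sqrt{\snr}\,\bA\cX).
\end{equation*}
If $\lambda\neq0$, it is strictly decreasing in $\snr$. Indeed, the codewords are almost surely distinct, so each decoding cell is a proper convex set with its codeword in the interior.

Up to normalization, \eqref{eq:P} is the Wills functional \cite{vitale}, or Shtarkov integral \cite{mourtada}, of $T$. Mourtada \cite{mourtada} proved that it cannot increase under contractions. The random maps considered here stretch some distances and shrink others, so his theorem does not compare them.

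\section{Finite-size analysis}

\emph{Effective gain} \ \ For $d\in[0,\infty)^n$ and $\bu$ uniform on the unit sphere of $\R^n$, let
\begin{equation*}
\kappa(d):=\E\Big(\sum_{k\le n}d_ku_k^2\Big)^{1/2}.
\end{equation*}
By Jensen's inequality $\kappa(d)^2\le n^{-1}\sum_kd_k$, with equality only if $d$ is flat. We write $\gamma_r$ for the mean norm of a standard Gaussian vector of $\R^r$. It satisfies $\gamma_r^2<r$ and $\gamma_r^2=r-1/2+O(1/r)$.

\emph{Regular spectra} \ \ The gaps of $d_1\ge\dots\ge d_n\ge0$ are $g_j:=d_j-d_{j+1}$, $1\le j\le n-1$. Gap $j$ is a \emph{peak} if $2\le j\le n-2$ and $g_j>\max(g_{j-1},g_{j+1})$. A spectrum without peaks is \emph{regular}. Examples are all spectra with $n\le3$, arithmetic and geometric progressions, and spectra made of arbitrary levels, with arbitrary multiplicities, plus one eigenvalue halfway between any two consecutive levels.

The three ensembles of \cite{hou} fit in as follows.

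$\bullet$ The row-orthogonal ensemble has $\lambda=\mathbf 1:=(1,\dots,1)$. We denote its error probability by $\Po(M,\snr)$.

$\bullet$ The Gaussian ensemble has i.i.d.\ $\mathcal N(0,B/N)$ entries and error probability $\Pg(M,\snr)$. Its spectrum is random, need not be regular, and meets the power constraint on average.

$\bullet$ The discrete ensemble has equally many eigenvalues at $1/2$ and $3/2$. For even $M\ge4$ it has a peak. For odd $M$ the power constraint places the remaining eigenvalue at $1$, and the spectrum is regular.

\subsection{Comparison with the flat spectrum, and main results}

\begin{result}\label{res:main}
Let $\cX\subset\R^N$ be a finite set of at least two equiprobable messages, $M\le N$ and $\snr>0$.

$(i)$ The Gaussian ensemble satisfies
\begin{align*}
\Pg(M,\snr)&\ge\Po\Big(M,\frac{\gamma_N^2}{N}\,\snr\Big)\\
&>\Po(M,\snr).
\end{align*}

$(ii)$ Every regular spectrum $\lambda\ne\mathbf 1$ with $\bar\lambda=1$ satisfies
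\begin{equation*}
\Pe(\lambda,\snr)\ge\Po\big(M,\kappa(\lambda)^2\snr\big)>\Po(M,\snr).
\end{equation*}

$(iii)$ Every spectrum with $\bar\lambda=1$ and width $\Delta:=\lambda_1-\lambda_M$ satisfies
\begin{equation*}
\Pe(\lambda,\snr)\ge\Po\Big(M,\Big(1+\frac{\Delta}{2M}\Big)\snr\Big).
\end{equation*}
If $M':=M+\lceil\Delta/2\rceil\le N$, then also $\Pe(\lambda,\snr)\ge\Po(M',\snr)$.

$(iv)$ For every $\cX$, replacing $\gamma_N^2/N$ in $(i)$ or $\kappa(\lambda)^2$ in $(ii)$ by a smaller constant makes the first inequality false at small $\snr$.
\end{result}

No condition is placed on the rate, which may be below or above capacity. By $(iii)$, whatever the target error probability, shaping the spectrum within a fixed interval saves at most a bounded number of channel uses. For instance, if $M<N$, the discrete ensemble never beats the row-orthogonal one with a single additional row.

Result~\ref{res:main} follows from two inequalities for arbitrary point configurations.

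\begin{result}\label{res:geo}
Let $T$ be a finite family of points of $\R^n$.

$(a)$ If $d$ is regular and $\bV$ is Haar orthogonal of size $n$, then
\begin{equation*}
\E\,\cP\big(\diag(d)^{1/2}\bV T\big)\le\cP\big(\kappa(d)T\big).
\end{equation*}

$(b)$ If $r\ge1$ and $\bG\in\R^{r\times n}$ has i.i.d.\ $\mathcal N(0,1)$ entries, then
\begin{equation*}
\E\,\cP(\bG T)\le\cP(\gamma_rT).
\end{equation*}
\end{result}

Part $(b)$ says that real i.i.d.\ Gaussian matrix fading, known to the receiver, never helps an equiprobable constellation. It is a matrix counterpart, in every dimension, of the low-dimensional statement of \cite{loyka1}. The constant $\gamma_r$ is the one in Gordon's min-max inequality \cite{gordon}. For the Wills functional of a \emph{convex body}, the analogues of $(a)$ and $(b)$ are classical consequences of integral geometry and the Alexandrov--Fenchel inequalities \cite{schneider}, and need no regularity, because the functional is then a sum of intrinsic volumes. A codebook has no such expansion.

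The messages must be equiprobable. Take two messages $\bx,\bx'$ with priors $q$ and $1-q$, where $1/2<q<1$, and set $\delta=\snr\|\bA(\bx-\bx')\|^2$. The optimal success probability increases with $\delta$. By the Gaussian tail estimate it equals $q+\exp(-(c+o(1))/\delta)$ as $\delta\to0$, with $c=\frac12\ln^2(q/(1-q))$. Row-orthogonal matrices give $\delta\le\delta_0:=B\,\snr\|\bx-\bx'\|^2$. Gaussian ones give $\delta\ge2\delta_0$ with a positive probability independent of $\snr$, so they win at small $\snr$. In particular, Result~\ref{res:main}$(i)$ cannot come from a data-processing argument.

\subsection{Proof of the results by differential inequalities}

Fix $T$ in $\R^n$ with $n\ge2$, and let
\begin{equation*}
p(d):=\E\,\cP\big(\diag(d)^{1/2}\bV T\big),\qquad d\in[0,\infty)^n.
\end{equation*}
For a smooth function $f$ on $(0,\infty)^n$ we write $f_i$, $f_{ik}$ for its partial derivatives. At points with distinct coordinates define, for $i\ne k$,
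\begin{align}
\tau_{ik}[f]&:=f_{ik}-\frac{f_i-f_k}{2(d_i-d_k)},\label{eq:tau}\\
\sigma_i[f]&:=\frac12\sum_{k\ne i}d_k\tau_{ik}[f]-\sum_{k\le n}d_kf_{ik}-\frac12f_i.\label{eq:sigma}
\end{align}
We call $f$ \emph{admissible} if all $f_i$, $\tau_{ik}[f]$ and $\sigma_i[f]$ are non-negative at all such points.

The operator \eqref{eq:tau} is the Euler--Poisson--Darboux operator known from the theory of Dirichlet averages \cite{carlson}. It arises as follows. For functions of a positive definite matrix $\bD$, let $X_{ik}$ be the derivative in the direction $(\mathbf e_i\mathbf e_k^\intercal+\mathbf e_k\mathbf e_i^\intercal)/2$. Suppose $F$ is smooth and invariant under orthogonal conjugation, and $f(d)=F(\diag(d))$. For $i\ne k$, a step $\varepsilon$ in that direction moves the eigenvalues $d_i,d_k$ by $\pm\varepsilon^2/(4(d_i-d_k))+O(\varepsilon^4)$. Hence
\begin{equation}\label{eq:minor}
\tau_{ik}[f]=(X_{ii}X_{kk}-X_{ik}^2)F\quad\text{at }\bD=\diag(d).
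\end{equation}
The operator on the right annihilates $(\bu^\intercal\bD\bu)^{1/2}$ for each $\bu$. Since $\kappa_i$ is homogeneous of degree $-1/2$, we obtain
\begin{equation}\label{eq:kappa}
\tau_{ik}[\kappa]=0,\qquad\sigma_i[\kappa]=0.
\end{equation}

We need three lemmas. The first one is the substitute for convexity.

\begin{lemma}\label{le:adm}
On $(0,\infty)^n$, the function $p$ is a pointwise limit of admissible functions. In particular, it is non-decreasing in each coordinate.
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} We replace the maximum in \eqref{eq:P} by a power mean, as in Arimoto's converse \cite{arimoto}. For $\beta\ge2$ and $v\in\R^K$ let
\begin{equation*}
\Phi(v):=\frac1K\Big(\frac1K\sum_ae^{\beta v_a}\Big)^{1/\beta},\qquad
\pi_a:=\frac{e^{\beta v_a}}{\sum_be^{\beta v_b}}.
\end{equation*}
Put $\bw_a:=\bD^{1/2}\bt_a$, $v_a:=\bZ\cdot\bw_a-\|\bw_a\|^2/2$ and $F(\bD):=\E\Phi(v)$. Every derivative of $\Phi$ in $v$ is bounded by a multiple of $\Phi$, locally uniformly in $\beta$. Gaussian tails therefore justify all differentiations and integrations by parts below, and $F$ is smooth.

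The vector $v$ is Gaussian, with means $-\bt_a^\intercal\bD\bt_a/2$ and covariances $\bt_a^\intercal\bD\bt_b$. Let $\Psi$ be $\Phi$ or any of its derivatives, and write $\partial_a=\partial/\partial v_a$. The Gaussian interpolation formula gives
\begin{equation*}
X_{ik}\E\Psi=\frac12\sum_{a,b}t_{ai}t_{bk}\E\partial_a\partial_b\Psi-\frac12\sum_at_{ai}t_{ak}\E\partial_a\Psi.
\end{equation*}
Since $\sum_b\partial_b\Psi=\Psi$, the right side equals $-\frac12\E\,\Gamma_{ik}(\partial)\Psi$, where
\begin{equation*}
\Gamma(z):=\sum_{a<b}z_az_b(\bt_a-\bt_b)(\bt_a-\bt_b)^\intercal.
\end{equation*}
For a probability vector $z$, this is the covariance matrix of $T$ under $z$. The Cauchy--Binet formula, applied to the second moment matrix of the vectors $(1,t_{ai},t_{ak})$, then gives
\begin{equation}\label{eq:CB}
\Gamma_{ii}\Gamma_{kk}-\Gamma_{ik}^2=\Big(\sum_az_a\Big)\sum_{a<b<c}z_az_bz_c\,\delta_{abc}^2,
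\end{equation}
where $\delta_{abc}$ is the determinant of the three vectors with indices $a,b,c$. Both sides are homogeneous of degree four, so \eqref{eq:CB} is a polynomial identity. For distinct $a,b,c$,
\begin{align*}
\partial_a\partial_b\Phi&=-(\beta-1)\Phi\pi_a\pi_b,\\
\partial_a\partial_b\partial_c\Phi&=(\beta-1)(2\beta-1)\Phi\pi_a\pi_b\pi_c.
\end{align*}
Set $C:=\Gamma(\pi)$, and
\begin{equation*}
I_i:=\E[\Phi C_{ii}],\qquad I_{ik}:=\E[\Phi(C_{ii}C_{kk}-C_{ik}^2)].
\end{equation*}
Both are non-negative. Using \eqref{eq:CB} with $z=\partial$ and then with $z=\pi$, we get
\begin{align}
X_{ii}F&=\tfrac12(\beta-1)I_i,\label{eq:first}\\
(X_{ii}X_{kk}-X_{ik}^2)F&=\tfrac14(\beta-1)(2\beta-1)I_{ik}.\label{eq:second}
\end{align}

\emph{Step 2: dilation.} Take $\bD=\diag(d)$ and fix $a\ne b$. View $\Phi$ and $\pi$ as functions of the value $\by$ of $\bZ$, and let $\rho:=\phi\Phi$. Then $K\rho$ is the power mean of order $\beta$ of the numbers $\phi(\by-\bw_c)$, so $\partial_\beta\rho\ge0$. Moreover $\pi_c\propto e^{-\beta q_c}$ with $q_c:=\|\by-\bw_c\|^2/2$. Write $\bar q$ and $\bar\bw$ for averages under $\pi$, and define
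\begin{align*}
\langle h\rangle&:=\int\rho\,\pi_a\pi_b\,h\,d\by,\qquad J(\bD):=\langle1\rangle,\\
\Lambda&:=2\bar q-q_a-q_b=\partial_\beta\ln(\pi_a\pi_b),\\
\Xi&:=\sum_c\pi_c\,(\bw_c-\bw_a)\cdot(\bw_c-\bw_b).
\end{align*}
Let $\bmid:=(\bw_a+\bw_b)/2$, so that $q_a+q_b\ge\|\by-\bmid\|^2$. Substituting $\by\to\sqrt s\,\by$ in $J(s\bD)$ yields
\begin{align}
J'&:=\frac{d}{ds}J(s\bD)\Big|_{s=1}=\Big\langle\frac n2-\bar q+\beta\Lambda\Big\rangle\nonumber\\
&\le\frac12\big\langle n-\|\by-\bmid\|^2\big\rangle+\frac{2\beta-1}2\langle\Lambda\rangle.\label{eq:J}
\end{align}
We have $\nabla_\by\ln(\rho\pi_a\pi_b)=\bmid-\by+(2\beta-1)(\bmid-\bar\bw)$. The divergence of $\rho\pi_a\pi_b(\by-\bmid)$ integrates to zero, hence
\begin{equation*}
\big\langle n-\|\by-\bmid\|^2\big\rangle=(2\beta-1)\big\langle(\bar\bw-\bmid)\cdot(\by-\bmid)\big\rangle.
\end{equation*}
Expanding the squares shows that
\begin{align*}
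2(\bw_c-\bmid)\cdot(\by-\bmid)={}&q_a+q_b-2q_c\\
&+(\bw_c-\bw_a)\cdot(\bw_c-\bw_b),
\end{align*}
whose average under $\pi$ is $\Xi-\Lambda$. So \eqref{eq:J} becomes
\begin{equation}\label{eq:J2}
J'\le\tfrac14(2\beta-1)\langle\Xi+\Lambda\rangle.
\end{equation}

Multiply \eqref{eq:J2} by $(t_{ai}-t_{bi})^2$ and sum over $a<b$. The terms $J'$ add up to $\sum_kd_kX_{kk}I_i$. The terms $\langle\Lambda\rangle$ add up to $\int\rho\,\partial_\beta C_{ii}\,d\by$, which is at most $\partial_\beta I_i$. For the remaining terms, let $\tilde\bt_a$ be $\bt_a$ centered under $\pi$. Then $\Xi=\sum_kd_k(C_{kk}+\tilde t_{ak}\tilde t_{bk})$, so
\begin{equation*}
\sum_{a<b}\pi_a\pi_b(t_{ai}-t_{bi})^2\,\Xi=\sum_{k\ne i}d_k(C_{ii}C_{kk}-C_{ik}^2).
\end{equation*}
Altogether,
\begin{equation}\label{eq:dil}
\sum_kd_kX_{kk}I_i\le\frac{2\beta-1}4\Big(\sum_{k\ne i}d_kI_{ik}+\partial_\beta I_i\Big).
\end{equation}

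\emph{Step 3: averaging over rotations.} Replace $T$ by $\bV T$ and average over $\bV$. This makes $F$ invariant under conjugation. Let $f^\beta(d)$ and $\bar I_i$ be the averages of $F(\diag(d))$ and $I_i$. Then
\begin{equation}\label{eq:sandwich}
K^{-1/\beta}p\le f^\beta\le p\le1.
\end{equation}
By \eqref{eq:minor}, \eqref{eq:first} and \eqref{eq:second}, we have $f_i^\beta\ge0$ and $\tau_{ik}[f^\beta]\ge0$. Multiplying \eqref{eq:dil} by $(\beta-1)/2$ gives
\begin{equation*}
\sum_kd_kf^\beta_{ik}\le\frac12\sum_{k\ne i}d_k\tau_{ik}[f^\beta]+\frac{(\beta-1)(2\beta-1)}8\partial_\beta\bar I_i.
\end{equation*}
As $f_i^\beta=(\beta-1)\bar I_i/2$, this means
\begin{equation}\label{eq:total}
\sigma_i[f^\beta]\ge-\frac{\beta-1}8\,\partial_\beta\big[(2\beta-1)\bar I_i\big].
\end{equation}
Finally, the substitution $\by\to\bD^{1/2}\by$ in $F=\int\rho\,d\by$ shows that $f^\beta/\prod_k\sqrt{d_k}$ is non-increasing in $d_i$. Hence $f_i^\beta\le1/(2d_i)$, and for $\beta\ge2$,
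\begin{equation}\label{eq:bound}
0\le(2\beta-1)\bar I_i\le6f_i^\beta\le3/d_i.
\end{equation}

\emph{Step 4: averaging over $\beta$.} The function $h(d):=\sum_k\ln d_k$ has $h_i>0$, $\tau_{ik}[h]=1/(2d_id_k)$ and $\sigma_i[h]=(n+1)/(4d_i)$. For $\theta>0$ set
\begin{equation*}
f:=\frac1\theta\int_2^{1+e^\theta}f^\beta\,\frac{d\beta}{\beta-1}+\frac h\theta.
\end{equation*}
By \eqref{eq:total} and \eqref{eq:bound},
\begin{equation*}
\theta\,\sigma_i[f]\ge-\frac3{8d_i}+\frac{n+1}{4d_i}>0,
\end{equation*}
so $f$ is admissible. The measure $d\beta/(\theta(\beta-1))$ on $[2,1+e^\theta]$ has mass one, and its mass on any bounded set vanishes as $\theta\to\infty$. By \eqref{eq:sandwich}, $f\to p$.
\end{proof}

The second lemma turns these second-order inequalities into one first-order inequality for each gap. For $d_1>\dots>d_n>0$ and $x>0$ define
\begin{align*}
\chi(x)&:=\prod_k(x-d_k),&\omega&:=x^{-(n+1)/2}|\chi(x)|^{1/2},\\
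r_k&:=\frac1{d_k-x},&\ell_j[f]&:=\int_{d_{j+1}}^{d_j}\omega\sum_kd_kr_kf_k(d)\,dx.
\end{align*}
The singularities at the endpoints are of order $1/2$, so the integral converges.

\begin{lemma}\label{le:gap}
We have $\ell_j[\kappa]=0$ for all $j$. If $f$ is admissible and gap $j$ is not a peak, then $\ell_j[f]\le0$.
\end{lemma}

\begin{proof}
Let $f$ be smooth and $S:=\sum_kd_kr_kf_k$. By \eqref{eq:tau} and \eqref{eq:sigma},
\begin{equation*}
d_if_{ii}=-\sigma_i-\frac12f_i-\frac12\sum_{k\ne i}d_k\Big(\tau_{ik}+\frac{f_i-f_k}{d_i-d_k}\Big).
\end{equation*}
We insert this and \eqref{eq:tau} in $\partial S/\partial d_i$, and use $r_k-r_i=(d_i-d_k)r_ir_k$ and $d_kr_k=1+xr_k$. The outcome is
\begin{align*}
\frac{\partial S}{\partial d_i}&=Q_i-\frac{r_i}2S+f_ir_i\Big(\frac{n-1}2-xr_i+\frac x2\sum_kr_k\Big),\\
Q_i&:=-r_i\sigma_i+\sum_{k\ne i}d_k\Big(r_k-\frac{r_i}2\Big)\tau_{ik}.
\end{align*}
The logarithmic derivatives of $\omega$ in $d_i$ and $x$ are $r_i/2$ and $-(n+1)/(2x)-\sum_kr_k/2$. Therefore
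\begin{equation}\label{eq:exact}
\frac{\partial(\omega S)}{\partial d_i}=\omega Q_i-f_i\,\frac{\partial(xr_i\omega)}{\partial x}.
\end{equation}

To deal with the moving endpoints, remove the segment $[d_{j+1},d_j]$ from a small complex neighborhood of it. On what remains, $\omega$ has a holomorphic continuation whose boundary values on the two sides of the segment are $\pm\omega$. The integrals of $\omega S$ and $\omega Q_i$ over the gap are thus half their integrals over a suitably oriented loop around it. The loop can be held fixed under small changes of $d$. Identity \eqref{eq:exact} holds on it, and its last term integrates to zero. Hence
\begin{equation}\label{eq:dl}
\frac{\partial\ell_j[f]}{\partial d_i}=\int_{d_{j+1}}^{d_j}\omega Q_i\,dx.
\end{equation}
Moreover $\ell_j[f]=O(g_j)$ when one endpoint of the gap moves to the other. With \eqref{eq:kappa} this gives $\ell_j[\kappa]=0$.

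Now let $f$ be admissible. If gap $j$ is not a peak, one of two cases applies.
\begin{itemize}
\item Case 1: $j=1$ or $g_{j-1}\ge g_j$. Inside the gap $r_j>0$, while $r_k<0$ for $k>j$. For $k<j$ we have $d_k-x\ge2(d_j-x)$, so $r_k\le r_j/2$. Thus $Q_j\le0$. This stays true as $d_j$ is lowered to $d_{j+1}$, where $\ell_j$ vanishes. Integrating \eqref{eq:dl} with $i=j$ gives $\ell_j[f]\le0$.
\item Case 2: $j=n-1$ or $g_{j+1}\ge g_j$. Inside the gap $r_{j+1}<0$, while $r_k>0$ for $k\le j$. For $k>j+1$ we have $x-d_k\ge2(x-d_{j+1})$, so $r_k\ge r_{j+1}/2$. Thus $Q_{j+1}\ge0$. This stays true as $d_{j+1}$ is raised to $d_j$, so $\ell_j[f]$ is non-decreasing along this motion and ends at zero.\qedhere
\end{itemize}
\end{proof}

The third lemma bounds the power needed to remove all peaks.

\begin{lemma}\label{le:reg}
For every spectrum $\lambda$ there is a regular spectrum $\lambda'$ with $\lambda'_k\ge\lambda_k$ for all $k$ and $\sum_k(\lambda'_k-\lambda_k)\le(\lambda_1-\lambda_M)/2$.
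\end{lemma}

\begin{proof}
Visit $j=2,\dots,M-2$ in order. If gap $j$ is currently a peak, raise $\lambda_{j+1}$ by
\begin{equation*}
\min\big(g_j-g_{j-1},\,(g_j-g_{j+1})/2\big).
\end{equation*}
Only gaps $j$ and $j+1$ change, and their new values satisfy $g'_j=\max(g_{j-1},g'_{j+1})$. So none of the gaps $j-1,j,j+1$ is now a peak, and the status of earlier gaps is unchanged. The final spectrum is therefore regular. A gap enlarged at one step is not a peak at the next, so each treated gap has its original length when it is treated. The cost is at most half that length, and the lengths add up to $\lambda_1-\lambda_M$.
\end{proof}

We can now prove the two results.

\begin{proof}[Proof of Result~\ref{res:geo}]
$(a)$ The case $n=1$ is an equality, so let $n\ge2$. Replacing $d_k$ by $d_k+\varepsilon(n+1-k)$ preserves regularity. By continuity we may thus assume $d_1>\dots>d_n>0$.

Let $f$ be admissible. At the point $d$ put $h_k:=f_k-\mu\kappa_k$, with $\mu$ chosen so that $\sum_kh_k=0$. This is possible because every $\kappa_k$ is positive. Then $\sum_kd_kr_kh_k=x\sum_kr_kh_k$. By Lemma~\ref{le:gap}, the integral of this function against $\omega$ over each gap is non-positive. So there are points $x_j\in(d_{j+1},d_j)$, $1\le j\le n-1$, at which
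\begin{equation*}
\sum_k\frac{h_k}{x-d_k}=:\frac{\psi(x)}{\chi(x)}
\end{equation*}
is non-negative. Expanding at infinity shows that the polynomial $\psi$ has degree at most $n-2$, and that its coefficient of $x^{n-2}$ is $\sum_kd_kh_k$. The sign of $\chi(x_j)$ is $(-1)^j$, and that of $\prod_{l\ne j}(x_j-x_l)$ is $(-1)^{j-1}$. Lagrange interpolation therefore gives
\begin{equation}\label{eq:lagrange}
\sum_kd_kh_k=\sum_{j=1}^{n-1}\frac{\psi(x_j)}{\prod_{l\ne j}(x_j-x_l)}\le0.
\end{equation}

We now contract the spectrum at fixed $\kappa$. For $s\in[0,1]$ let $d(s):=sd+c(s)\mathbf 1$, where $c(s)\ge0$ is the unique solution of $\kappa(d(s))=\kappa(d)$. This path stays in $(0,\infty)^n$, is smooth by the implicit function theorem, and runs from $\kappa(d)^2\mathbf 1$ to $d$. For $s>0$ its gaps are $sg_j$, so \eqref{eq:lagrange} applies at $d(s)$. With $h_k$ taken at that point,
\begin{equation*}
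\frac{d}{ds}f(d(s))=\sum_kd_k'(s)h_k=\frac1s\sum_kd_k(s)h_k\le0.
\end{equation*}
The first equality holds because $\kappa$ is constant along the path, and the second because $\sum_kh_k=0$. Thus $f(d)\le f(\kappa(d)^2\mathbf 1)$. By Lemma~\ref{le:adm} the same holds for $p$, which is $(a)$.

$(b)$ Let $\bO_r$ consist of the first $r$ rows of a Haar orthogonal matrix of size $m>r$, and let $T'$ be a finite family in $\R^m$. The spectrum $(1,\dots,1,0)\in\R^{r+1}$ is regular. Its value of $\kappa$ is $\gamma_r/\gamma_{r+1}$, because the norm and direction of a Gaussian vector are independent. In particular,
\begin{equation}\label{eq:gamma}
\gamma_r^2/\gamma_{r+1}^2\le r/(r+1).
\end{equation}
For an independent Haar matrix $\bV$ of size $r+1$, the first $r$ rows of $\bV\bO_{r+1}$ have the law of $\bO_r$. Applying $(a)$ conditionally on $\bO_{r+1}$, we obtain
\begin{equation}\label{eq:rank}
\E\,\cP(\bO_rT'/\gamma_r)\le\E\,\cP(\bO_{r+1}T'/\gamma_{r+1}).
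\end{equation}
Embed $T$ in $\R^m$ for large $m$, take $T'=\gamma_r\gamma_mT$, and iterate \eqref{eq:rank} up to $m$ rows. This gives $\E\,\cP(\gamma_m\bO_rT)\le\cP(\gamma_rT)$. As $m\to\infty$ we have $\gamma_m/\sqrt m\to1$, and the first $n$ columns of $\sqrt m\,\bO_r$ converge in law to $\bG$. Since $\cP$ is bounded and continuous, $(b)$ follows.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:main}]
Put $T:=\sqrt{B\,\snr}\,\bO_M\cX$, a family in $\R^M$. The strict inequalities in $(i)$ and $(ii)$ hold because $\gamma_N^2<N$, $\kappa(\lambda)<1$, and $\Po$ is strictly decreasing in $\snr$.

$(i)$ By right rotational invariance, a standard Gaussian $\bG\in\R^{M\times N}$ has the law of $(\bG\bG^\intercal)^{1/2}\bO_M$, with $\bO_M$ independent of $\bG$. The families $(\bG\bG^\intercal)^{1/2}T$ and $\bG^\intercal T$ have the same Gram matrix. Apply Result~\ref{res:geo}$(b)$ with $r=N$, conditionally on $\bO_M$:
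\begin{equation*}
1-\Pg(M,\snr)=\E\,\cP\Big(\frac{\bG^\intercal T}{\sqrt N}\Big)\le\E\,\cP\Big(\frac{\gamma_NT}{\sqrt N}\Big).
\end{equation*}

$(ii)$ For an independent Haar matrix $\bV$ of size $M$, the matrices $\bV\bO_M$ and $\bO_M$ have the same law. So $1-\Pe(\lambda,\snr)=\E\,p(\lambda)$, where $p$ is built from $T$. Apply Result~\ref{res:geo}$(a)$ conditionally on $\bO_M$.

$(iii)$ Take $\lambda'$ from Lemma~\ref{le:reg}. The monotonicity in Lemma~\ref{le:adm} extends to $[0,\infty)^M$ by continuity. Thus
\begin{equation*}
p(\lambda)\le p(\lambda')\le\cP(\kappa(\lambda')T),\qquad\kappa(\lambda')^2\le1+\frac\Delta{2M},
\end{equation*}
which proves the first claim. By \eqref{eq:gamma} and \eqref{eq:rank} with $m=N$, we have $\Po(M,s)\ge\Po(M',sM/M')$ for all $s>0$. The second claim follows because $(1+\Delta/(2M))M\le M'$.

$(iv)$ For any finite family $T'=(\bt'_a)_{a\le K}$, formula \eqref{eq:P} gives
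\begin{equation*}
\lim_{s\downarrow0}\frac{K\cP(sT')-1}{s}=\E\max_a\bZ\cdot\bt'_a.
\end{equation*}
The quotient lies between $0$ and $\sum_a\|\bt'_a-\bt'_1\|$, by the total variation bound for shifted Gaussians. So dominated convergence and right rotational invariance give, for each of our ensembles,
\begin{equation*}
K(1-\Pe)=1+\sqrt{\snr}\,W\,\E\|\bA^\intercal\bZ\|+o(\sqrt{\snr}).
\end{equation*}
Here $W:=\E\max_{\bx\in\cX}\bu\cdot\bx>0$, with $\bu$ uniform on the unit sphere of $\R^N$. The factor $\E\|\bA^\intercal\bZ\|$ equals $\sqrt B\,\gamma_M\kappa(\lambda)$ for the spectrum $\lambda$, and $\sqrt B\,\gamma_M\gamma_N/\sqrt N$ for the Gaussian ensemble. The first inequalities of $(i)$ and $(ii)$ are therefore equalities at order $\sqrt{\snr}$, which proves $(iv)$.
\end{proof}

\section{Perspectives}

We conjecture that Result~\ref{res:geo}$(a)$ holds for every spectrum, as it does for convex bodies. This would remove the factor $1+\Delta/(2M)$ from Result~\ref{res:main}$(iii)$. Regularity is used only to fix the sign of $r_k-r_i/2$ in Lemma~\ref{le:gap}, and the smallest case left open is $M=4$ with a dominant middle gap. Our proof also relies on the form \eqref{eq:P} of the block success probability, so it does not cover the section error rate or the VAMP decoder of \cite{hou}. The example with unequal priors shows that the ordering of the ensembles can depend on the decision problem, and it would be useful to know whether it survives at finite size in these two cases.

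\end{document}
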